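\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbf{N}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Ka}{K_{\mathrm{app}}}
\newcommand{\Ke}{K_{\mathrm{ex}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Op}{Op}

\begin{document}

\title{On the number of switches in the controllability in projections of linear quantum systems}
\author{Claude}
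\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many constant arcs a two-valued control needs, in the worst case, to control the first $N$ modes of a Schr\"odinger equation. The equation is posed on a smooth compact connected manifold of dimension $d$, with Dirichlet conditions if there is a boundary. The potentials are smooth and generic, the initial state is spanned by the first $N$ modes, and the control time is free. Steering to any other such state with arbitrary accuracy takes a number of arcs of order $N^{2/d}$, independent of the accuracy. Exact controllability in projection takes a number of arcs of order $N^2$ if $d=1$ and of order $N$ if $d=2$. If $d\geq3$ and $N$ is large it takes between $2N$ and $2N+4$ arcs, $2N$ being the real dimension of the set of targets.
\end{abstract}

\section{Introduction}

\subsection{Switching control of linear quantum systems}

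Let $\Hc$ be an infinite-dimensional complex Hilbert space. We study the Schr\"odinger equation
\begin{equation}\label{eq:main}\tag{LS}
\partial_t\psi=-iH(u)\psi,\qquad \psi(0)=\psi_0,
\end{equation}
where the Hamiltonian $H(u)$ depends, possibly in a nonlinear way, on a control $u$. The control is \emph{bang-bang}: it is piecewise constant with values in $\{0,1\}$, and describes a field that is either off or on. We call \emph{arcs} the maximal intervals on which $u$ is constant. A control with $K$ arcs switches $K-1$ times.

Exact controllability on the unit sphere of $\Hc$ is impossible~\cite{BMS82}, although it may hold in smaller spaces for one-dimensional equations with real-valued controls~\cite{BL10}. Approximate controllability holds under non-resonance or Lie-algebraic conditions~\cite{CMSB09,BCS14,Key18}, which are generically satisfied~\cite{MS10}; see~\cite{BP24,Lon27} for recent results that need no condition on spectral gaps. An intermediate notion, which comes from fluid mechanics~\cite{AS05}, is \emph{exact controllability in projections}: the first $N$ coordinates of the final state are prescribed exactly. Under the Lie--Galerkin condition it was proved for bilinear systems by Caponigro and Sigalotti~\cite{CS18}, and for~\eqref{eq:main} with bang-bang controls by Boussa\"id, Caponigro and Chambrion~\cite{BCC24}.

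The controls of~\cite{BCC24} imitate a resonant field by switching faster and faster, and no bound on the number of switches results. This leaves open how many switches are really needed. There are two obstructions. The first is \emph{energy}: when $H(1)-H(0)$ is bounded, each switch supplies a bounded amount of it. Estimates of this type are developed in~\cite{BCC13a,BCC13b}. The second is \emph{dimension}: a control with $K$ arcs depends on $K$ real parameters, while the target depends on $2N$.

Upper bounds have been studied mostly in finite dimension. On a compact Lie group the number of arcs is bounded uniformly in the target~\cite{DAl02}, and it is known exactly for rotations~\cite{Low71}. The expectation that as many arcs as parameters should suffice underlies the scheme of Harel and Akulin~\cite{HA99}, and a local form of it is conjectured for random matrices in~\cite{LM19}. For the Schr\"odinger equations considered in~\cite{BCC24} we know of no earlier upper bound that is uniform in the target or in the accuracy, even for fixed $N$.

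In this paper we prove that, for generic smooth potentials and free control time, energy and dimension are the only obstructions. The energy bound is attained up to a multiplicative constant and, when it dominates, the dimension bound is attained up to four arcs.

We use long arcs instead of short ones. If the spectra are rationally independent, a long arc approximates any unitary operator that is diagonal in the corresponding eigenbasis; this consequence of Kronecker's theorem is also used in~\cite{CMSB09,Key18}. The problem becomes one about short products of diagonal unitaries in two bases, and it is solved in three steps. First, a feedback lowers the energy of an arbitrary state at the optimal rate, up to a small error. It is implemented by decoupling~\cite{VKL99} and by a randomized product formula in the spirit of~\cite{Cam19}. Second, the error is removed \emph{exactly} at the price of a constant factor. Here we borrow from quantum algorithms the two reflections of amplitude amplification~\cite{BHMT02} and the iteration on residuals of~\cite{Ros23}, and we make the iteration terminate. Third, a variant of Krener's construction~\cite{Kre74} makes all but four of the durations act independently. A degree argument as in~\cite{CS18,BCC24} concludes.

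Section~\ref{sec:relaxed} studies products of diagonal unitaries. The abstract result is proved in Section~\ref{sec:proof} and applied to Schr\"odinger operators in Section~\ref{sec:pde}.

\subsection{Framework and definition of propagators}

We write $H_0=H(0)$, $H_1=H(1)$ and $W=H_1-H_0$. Throughout the paper, $H_0$ is self-adjoint, bounded from below and has compact resolvent, and $W$ is bounded and self-adjoint. Thus $D(H_0)=D(H_1)$. We denote by $(\phi_j)_{j\geq1}$ and $(\chi_j)_{j\geq1}$ orthonormal bases of eigenvectors of $H_0$ and $H_1$, with nondecreasing eigenvalues $(\lambda_j)$ and $(\mu_j)$. The propagator of a control with values $u_1,\dots,u_K$ on arcs of durations $t_1,\dots,t_K$ is
$$
\Yc^u_T=e^{-it_KH_{u_K}}\cdots e^{-it_1H_{u_1}},\qquad T=t_1+\dots+t_K .
$$
The first assumption is qualitative.

\begin{assumption}\label{ass:generic}
\begin{itemize}
\item[(i)] Each of the families $(\lambda_j)$ and $(\mu_j)$ is linearly independent over $\mathbf Q$.
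\item[(ii)] $\langle\phi_j,\chi_k\rangle\neq0$ for all $j,k$. Moreover $\langle\phi_j,W\phi_k\rangle\neq0$ and $\langle\chi_j,W\chi_k\rangle\neq0$ for all $j\neq k$.
\end{itemize}
\end{assumption}

The second one concerns high energies. Set
$$
\Omega=(H_0-\lambda_1+1)^{1/2},\qquad \omega_j=(\lambda_j-\lambda_1+1)^{1/2},\qquad W_{kj}=\langle\phi_k,W\phi_j\rangle .
$$

\begin{assumption}\label{ass:high}
There are $\delta\in(0,1)$ and $j_0\in\N$ such that
\begin{itemize}
\item[(i)] $\omega_j\geq\delta j^{\delta}$ for every $j$;
\item[(ii)] the matrix $((\omega_k-\omega_j)W_{kj})_{k,j}$ defines a bounded operator, denoted by $[\Omega,W]$;
\item[(iii)] $\displaystyle\sum_{k\,:\ \delta\leq\omega_j-\omega_k\leq1/\delta}|W_{kj}|^2\geq\delta$ for every $j\geq j_0$.
\end{itemize}
\end{assumption}

No lower bound is required on the spectral gaps or on individual matrix elements.

\subsection{Notation}

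The product $\langle\cdot,\cdot\rangle$ is antilinear in its first argument, and $|\xi\rangle\langle\eta|$ is the operator $\psi\mapsto\langle\eta,\psi\rangle\xi$. We set
$$
\Lc_N=\spn\{\phi_1,\dots,\phi_N\},\qquad \Lc(R)=\spn\{\phi_j\mid\omega_j\leq R\},
$$
and $\Pi_N$ is the orthogonal projection on $\Lc_N$. The unitary group $U(F)$ of a finite-dimensional subspace $F$ acts as the identity on $F^\perp$. The letter $C$, and the constants implied in $O(\cdot)$ and $\asymp$, depend only on $H_0$ and $H_1$.

\subsection{Main result}

\begin{definition}
$\Ka(N)$ is the least $K$ with the following property: for all unit vectors $\psi_0,\psi_1\in\Lc_N$ \emph{and every} $\varepsilon>0$, some bang-bang control with at most $K$ arcs satisfies $\|\Yc^u_T\psi_0-\psi_1\|<\varepsilon$.

$\Ke(N)$ is the least $K$ with the following property: for every unit vector $\psi_0\in\Lc_N$ and every $y\in\Lc_N$ with $\|y\|<1$, some bang-bang control with at most $K$ arcs satisfies $\Pi_N\Yc^u_T\psi_0=y$.
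\end{definition}

The time $T$ is free in both definitions. A priori both numbers could be infinite.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:generic} and~\ref{ass:high} hold. There is $C>0$ such that, for every $N\geq1$,
\begin{align}
\frac{\lambda_N-\lambda_1}{\|W\|}-1&\leq \Ka(N)\leq C(\lambda_N-\lambda_1+1),\label{eq:app}\\
\max\Big\{2N,\ \frac{\lambda_N-\lambda_1}{\|W\|}-1\Big\}&\leq \Ke(N)\leq\max\big\{2N+4,\ C(\lambda_N-\lambda_1+1)\big\}.\label{eq:ex}
\end{align}
The upper bounds still hold if all arcs are required to be longer than a prescribed time.
\end{theorem}

Let now $M$ be a compact connected smooth Riemannian manifold of dimension $d\geq1$, with smooth and possibly empty boundary. On $\Hc=L^2(M,\C)$ consider the Hamiltonian with a polarizability term
\begin{equation}\label{eq:pde}
H(u)=-\Delta+V+uW_1+u^2W_2,\qquad D(H(u))=H^2(M)\cap H^1_0(M),
\end{equation}
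where $V,W_1,W_2\in C^\infty(M,\R)$. Here $W=W_1+W_2$.

\begin{theorem}\label{thm:pde}
For $(V,W)$ in a residual subset of $C^\infty(M,\R)^2$, system~\eqref{eq:pde} satisfies Assumptions~\ref{ass:generic} and~\ref{ass:high}. For such a pair and for $N$ large enough, $\Ka(N)\asymp N^{2/d}$ and
$$
\Ke(N)\asymp N^2\ \text{ if }d=1,\qquad \Ke(N)\asymp N\ \text{ if }d=2,\qquad 2N\leq \Ke(N)\leq2N+4\ \text{ if }d\geq3 .
$$
\end{theorem}

In particular, when $d\geq 3$, one can approach every state of an $N$-dimensional space arbitrarily well with $o(N)$ switches.

\section{The relaxed system}\label{sec:relaxed}

Assumptions~\ref{ass:generic} and~\ref{ass:high} are in force in Sections~\ref{sec:relaxed} and~\ref{sec:proof}. For $u\in\{0,1\}$ let $\overline\T_u$ be the group of unitary operators that are diagonal in the eigenbasis of $H_u$. Let $\T_u^{(n)}$ be the $n$-torus of those that fix all eigenvectors of index larger than $n$, and let $\T_u=\bigcup_n\T^{(n)}_u$. The group $\T_u$ is strongly dense in $\overline\T_u$. Kronecker's theorem and Assumption~\ref{ass:generic}(i) give:
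\begin{equation}\label{eq:kronecker}
\text{every }D\in\overline\T_u\text{ is the strong limit of }e^{-itH_u}\text{ along some sequence }t\to+\infty .
\end{equation}
Let $\Gc_k$ be the set of products of at most $k$ elements of $\T_0\cup\T_1$. It is stable under inversion. Multiplication of unitary operators is strongly continuous, so every element of $\Gc_k$ is a strong limit of propagators of controls with at most $k$ arcs, all arbitrarily long.

The relaxed system, in which an arc is replaced by an element of $\T_0$ or $\T_1$, turns out to be exactly controllable on each $\Lc_N$.

\begin{theorem}\label{thm:relaxed}
There is $C>0$ such that, for every $N$ and all unit vectors $\psi_0,\psi_1\in\Lc_N$, some $g\in\Gc_{C\omega_N^2}$ satisfies $g\psi_0=\psi_1$.
\end{theorem}

\subsection{Superposition of reachable states}

For a unit vector $\xi$ and a vector $x\perp\phi_1$, define
$$
\kappa(\xi)=\inf\{k\geq1\mid\xi\in\Gc_k\phi_1\},\qquad
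\ell(x)=\inf\{k\geq1\mid U(\spn\{\phi_1,x\})\subset\Gc_k\},
$$
and let $L(R)$ be the supremum of $\ell$ on $\Lc(R)\cap\phi_1^\perp$. Multiplying $x$ by a nonzero scalar does not change $\ell(x)$, and $\ell(Dx)\leq\ell(x)+2$ for $D\in\T_0$. Every unit vector $\xi\in\Lc(R)$ has $\kappa(\xi)\leq L(R)$. So Theorem~\ref{thm:relaxed} will follow from the bound $L(R)=O(R^2)$.

\begin{lemma}\label{lem:four}
Let $P,Q$ be noncommuting orthogonal projections of $\C^2$ and let $\alpha\notin\pi\mathbf Z$. For all but finitely many $\beta$ modulo $2\pi$, the operators
$P$, $Q$, $e^{i\alpha P}Qe^{-i\alpha P}$, $e^{-i\beta Q}Pe^{i\beta Q}$
form a basis of the real space of Hermitian matrices.
\end{lemma}

\begin{proof}
Choose an orthonormal basis in which $P=\mathrm{diag}(1,0)$ and $Q$ is real. For $\beta=\pi$ the first, second and fourth operators are distinct real projections of rank one, so they span the real symmetric matrices. The third one is not real. Hence the determinant of the four operators is a nonzero trigonometric polynomial in $\beta$.
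\end{proof}

\begin{lemma}\label{lem:plane}
For $\eta\in(0,1/2]$ there is $C_\eta$ such that, if $\xi$ is a unit vector and $x=(I-\Pi_1)\xi$ satisfies $\eta\leq\|x\|\leq1-\eta$, then $\ell(x)\leq C_\eta\,\kappa(\xi)$.
\end{lemma}

\begin{proof}
Let $\xi=g\phi_1$ with $g\in\Gc_k$, and set $P=\Pi_1$, $Q=|\xi\rangle\langle\xi|$. Then $e^{i\theta P}\in\T_0$ and $e^{i\theta Q}=ge^{i\theta P}g^{-1}\in\Gc_{2k+1}$. Identify $\spn\{\phi_1,x\}$ with $\C^2$ so that $P=\mathrm{diag}(1,0)$ and $\xi=(\sqrt{1-s^2},s)$, where $s=\|x\|$. By Lemma~\ref{lem:four} the map
$$
(\theta_1,\dots,\theta_4)\mapsto e^{i\theta_4P}e^{i\theta_3Q}e^{i\theta_2P}e^{i\theta_1Q}\in U(2)
$$
has a regular point. Its image therefore contains a nonempty open set $O$, which can be taken the same for all nearby values of $s$. Since $U(2)$ is compact and connected, it is a finite power of $O^{-1}O$. By compactness the exponent is bounded for $s\in[\eta,1-\eta]$.
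\end{proof}

\begin{lemma}\label{lem:sum}
For $\sigma\geq1$ there is $C_\sigma$ such that, if $x=x_1+\dots+x_n$ with $x_l\perp\phi_1$ and $\sum_l\|x_l\|\leq\sigma\|x\|$, then $\ell(x)\leq C_\sigma\sum_l\ell(x_l)$.
\end{lemma}

\begin{proof}
We may assume $\|x\|=1/(2\sigma)$. The partial sums $s_l=x_1+\dots+x_l$ have norm at most $1/2$. Let $\xi_l=(1-\|s_l\|^2)^{1/2}\phi_1+s_l$ and $\xi_0=\phi_1$. The unit vectors $\xi_{l-1}$ and $\xi_l$ have the same component orthogonal to $F_l=\spn\{\phi_1,x_l\}$, so an element of $U(F_l)$ maps one to the other. Hence $\kappa(\xi_n)\leq\sum_l\ell(x_l)$, and Lemma~\ref{lem:plane} applies to $\xi_n$.
\end{proof}

We shall combine Lemma~\ref{lem:sum} with two identities. The first is
\begin{equation}\label{eq:cut}
\Pi_Nx=\tfrac12x-\tfrac12(I-2\Pi_N)x,\qquad\text{where } I-2\Pi_N\in\T_0 .
\end{equation}
The second holds because each point of the closed unit disc is the midpoint of two points of the circle: if $x,z\in\Lc_N$ and $|\langle\phi_j,x\rangle|\leq|\langle\phi_j,z\rangle|$ for all $j$, then
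\begin{equation}\label{eq:solid}
x=\tfrac12D_+z+\tfrac12D_-z\qquad\text{for some }D_\pm\in\T_0 .
\end{equation}

\begin{lemma}\label{lem:finite}
$L(R)$ is finite for every $R\geq1$.
\end{lemma}

\begin{proof}
The vector $\xi=\phi_1+(i-1)\langle\chi_1,\phi_1\rangle\chi_1$ belongs to $\T_1\phi_1$, and all its coordinates in the basis $(\phi_j)$ are nonzero. By Lemma~\ref{lem:plane}, $z=(I-\Pi_1)\xi$ has $\ell(z)<\infty$. Let $N\geq 2$ and let $x\in\Lc_N\cap\phi_1^\perp$ have norm $\min_{2\leq j\leq N}|\langle\phi_j,z\rangle|$. By~\eqref{eq:solid} and~\eqref{eq:cut}, $x$ is a sum of four vectors $\pm Dz/4$ with $D\in\T_0$. Lemma~\ref{lem:sum} bounds $\ell(x)$ in terms of $N$ only.
\end{proof}

\subsection{Lowering the energy}

We group the levels into blocks. Let $n_j=\lfloor\omega_j/\delta\rfloor$, let $P_m$ be the orthogonal projection on $\spn\{\phi_j\mid n_j=m\}$ for $m\in\mathbf Z$, and let $\Gamma=\sum_mmP_m$. Fix $m_0$ such that $n_j\geq m_0$ implies $j\geq j_0$, and set
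$$
b=\|W\|+1,\qquad r_0=\lceil\delta^{-2}\rceil,\qquad\gamma=\frac{\delta}{5r_0},\qquad t_*=\frac{\gamma}{12b^3},\qquad c_*=\frac{\gamma t_*^2}{8r_0}.
$$
The remaining objects depend on a large parameter $R$. Let $m_1=\lfloor R/\delta\rfloor$ and let $\mathcal K\supset\Lc(R)$ be the range of $\sum_{m\leq m_1}P_m$. Let $p=\lceil R^{1/3}\rceil$, and let $\tau$ be the largest number in $(0,\delta/(4R)]$ for which $t_*/(16p\tau)$ is an integer. Then $\tau\asymp1/R$. The operator $S=e^{i\tau H_0}e^{-i\tau H_1}$ satisfies $\|S-I\|\leq\tau\|W\|\leq 1/2$, so the logarithmic series defines a bounded self-adjoint $B$ with
$$
S=e^{-i\tau B}.
$$

\begin{lemma}\label{lem:B}
For $R$ large, $\|B\|\leq b$, the map $\theta\mapsto B(\theta)=e^{i\theta\Gamma}Be^{-i\theta\Gamma}$ is Lipschitz in norm uniformly in $R$, and
\begin{equation}\label{eq:down}
\sum_{r=1}^{r_0}\|P_{n_j-r}B\phi_j\|^2\geq\frac\delta5\qquad\text{whenever }m_0\leq n_j\leq m_1 .
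\end{equation}
\end{lemma}

\begin{proof}
The Dyson expansion gives, in operator norm,
\begin{equation}\label{eq:dyson}
B=\frac1\tau\int_0^\tau e^{isH_0}We^{-isH_0}\,ds+O(\tau),
\end{equation}
hence $\|B\|\leq b$. As $\Gamma-\Omega/\delta$ is bounded, $[\Gamma,W]$ is bounded, so $W(\theta)=e^{i\theta\Gamma}We^{-i\theta\Gamma}$ is Lipschitz. By Duhamel's formula, $e^{i\theta\Gamma}Se^{-i\theta\Gamma}=e^{i\tau H_0}e^{-i\tau(H_0+W(\theta))}$ has Lipschitz constant $O(\tau)$. The logarithm is $2$-Lipschitz on the ball of radius $1/2$ around $I$, which proves the second claim.

If $n_j\leq m_1$ and $\delta\leq\omega_j-\omega_k\leq1/\delta$, then $1\leq n_j-n_k\leq r_0$ and $0\leq\lambda_j-\lambda_k\leq4R/\delta\leq1/\tau$. The $(k,j)$ entry of the average in~\eqref{eq:dyson} then has modulus at least $|W_{kj}|/2$. By Assumption~\ref{ass:high}(iii), the sum in~\eqref{eq:down} is at least $(\sqrt\delta/2-O(\tau))^2$.
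\end{proof}

We call \emph{admissible} an operator
\begin{equation}\label{eq:adm}
X=Y+Y^*,\qquad Y=\sum_{m\in A}a\,P_{m-r}BP_m\,D,
\end{equation}
where $1\leq r\leq r_0$, the set $A\subset\{m_0,\dots,m_1\}$ is disjoint from $A-r$, $D\in\overline\T_0$, and $a$ is diagonal in the basis $(\phi_k)$ with entries $|a_k|\leq1$. Such an $X$ couples the blocks in disjoint pairs $(m,m-r)$ and vanishes on the other blocks. It preserves $\mathcal K$, and $\|Y\|\leq b$. Consider on $\mathcal K$ the Lyapunov function
$$
\Lambda(\psi)=\sum_m2^m\|P_m\psi\|^2-2^{m_0}.
$$

\begin{lemma}\label{lem:step}
For every unit vector $\psi\in\mathcal K$ there is an admissible $X$ such that $\Lambda(e^{-it_*X}\psi)\leq(1-c_*)\Lambda(\psi)$.
\end{lemma}

\begin{proof}
\emph{Choice of $D$, $r$ and $A$.} Let $m_0\leq m\leq m_1$. If the entries of $D$ on the block $m$ are independent uniform phases, the mean of $\sum_{r=1}^{r_0}\|P_{m-r}BDP_m\psi\|^2$ is at least $\frac\delta5\|P_m\psi\|^2$, by~\eqref{eq:down}. So we can fix these entries, and $r(m)\in\{1,\dots,r_0\}$, such that
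$$
v_m=P_{m-r(m)}BDP_m\psi\quad\text{satisfies}\quad\|v_m\|^2\geq\gamma\|P_m\psi\|^2 .
$$
Divide $\{m_0,\dots,m_1\}$ into $2r_0$ classes according to the value $r$ of $r(m)$ and the parity of $\lfloor m/r\rfloor$. Each class $A$ is disjoint from $A-r$. We choose one for which
\begin{equation}\label{eq:class}
\sum_{m\in A}2^m\|P_m\psi\|^2\geq\frac{\Lambda(\psi)}{2r_0}.
\end{equation}

\emph{Choice of $a$.} Fix $m\in A$. Let $x(s)$ and $y(s)$ be the components of $e^{-isX}\psi$ in the blocks $m$ and $m-r$. Write $x=x(0)$, $y=y(0)$ and $v=v_m$. From now on $y_k$ and $v_k$ denote the coordinates of $y$ and $v$. On the block $m-r$ choose $a_k$ such that
$$
|a_k|=\min\Big\{1,\frac{|v_k|}{b|y_k|}\Big\},\qquad\im(\overline{a_kv_k}\,y_k)=-|a_kv_ky_k|,
$$
with $a_k=1$ if $y_k=0$. In particular $b|a_ky_k|\leq|v_k|$.

We have $x'=-iY^*y$ and $y'=-iYx$. So $q(s)=\|x(s)\|^2$ satisfies $q'(0)=2\im\langle av,y\rangle$ and $q''(0)=2\|Y^*y\|^2-2\|av\|^2$, where $\|Y^*y\|\leq b\|a^*y\|$. For $0\leq t\leq1/b$ we get
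\begin{align*}
tq'(0)+\frac{t^2}2q''(0)&\leq\sum_k\big(-2t|a_ky_k||v_k|+t^2b^2|a_ky_k|^2-t^2|a_kv_k|^2\big)\\
&\leq-\sum_k\big(t|a_ky_k||v_k|+t^2|a_kv_k|^2\big)\leq-t^2\|v\|^2 .
\end{align*}
The last inequality holds term by term, since either $|a_k|=1$ or $|a_ky_k|=|v_k|/b\geq t|v_k|$.

The remainder is controlled by $\|x\|$ alone, however large $\|y\|$ is. Indeed $x''=-Y^*Yx$ and $\|x'(0)\|\leq\|v\|\leq b\|x\|$, so $\|x(s)\|\leq2\|x\|$ and $\|x'(s)\|\leq2b\|x\|$ on $[0,1/b]$. Hence $|q'''(s)|=8|\re\langle Yx(s),Yx'(s)\rangle|\leq32b^3\|x\|^2$, and
$$
q(t_*)\leq(1-\gamma t_*^2+6b^3t_*^3)\,q(0)=(1-\gamma t_*^2/2)\,q(0).
$$
The mass lost by the block $m$ goes to the block $m-r$, whose weight is at most $2^{m-1}$. So $\Lambda$ decreases by at least $\frac14\gamma t_*^2\sum_{m\in A}2^m\|P_m\psi\|^2$, and~\eqref{eq:class} concludes.
\end{proof}

\subsection{Tracking of admissible operators}

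\begin{proposition}\label{prop:cool}
For $R$ large and every unit vector $\psi\in\Lc(R)$, there are $g\in\Gc_{CR^2}$ and a unit vector $\psi'\in\Lc(\sqrt R)$ such that $\|g\psi-\psi'\|\leq R^{-1/7}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} $n=\lceil m_1/c_*\rceil=O(R)$ times. We obtain admissible $X_1,\dots,X_n$ such that $U_*=e^{-it_*X_n}\cdots e^{-it_*X_1}$ satisfies $\Lambda(U_*\psi)\leq(1-c_*)^n2^{m_1}\leq1$. Thus the component of $U_*\psi$ orthogonal to $\Lc(\sqrt R)$ has squared norm $O(2^{-\sqrt R})$. It remains to find $g\in\Gc_{CR^2}$ with $\|g\psi-U_*\psi\|=O(R^{-1/6})$.

Let $X$ be as in~\eqref{eq:adm}. Write $a=(a_{+}+a_{-})/2$ with $a_{\pm}\in\overline\T_0$, and set $P_A=\sum_{m\in A}P_m$. For $\theta\in\R$ and $\epsilon\in\{\pm1\}^3$ define
$$
D_{\theta,\epsilon}=e^{i\theta\Gamma}\big(\epsilon_1e^{ir\theta}a_{\epsilon_3}P_{A-r}+D^*P_A+\epsilon_2(I-P_A-P_{A-r})\big)\in\overline\T_0,\qquad
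B_{\theta,\epsilon}=\epsilon_1D_{\theta,\epsilon}BD_{\theta,\epsilon}^* .
$$
The operator $e^{-i\tau B_{\theta,\epsilon}}=D_{\theta,\epsilon}S^{\epsilon_1}D^*_{\theta,\epsilon}$ is a product of three elements of $\overline\T_0\cup\overline\T_1$. The mean of $B_{\theta,\epsilon}$ over $\epsilon$ is $Y_\theta+Y_\theta^*$, where
$$
Y_\theta=e^{ir\theta}a\,P_{A-r}B(\theta)P_A\,D .
$$
This function of $\theta$ is $2\pi$-periodic, uniformly Lipschitz by Lemma~\ref{lem:B}, and has mean $Y$. Consequently
$$
\frac1{8p}\sum_{l=1}^{p}\sum_{\epsilon}B_{\theta+2\pi l/p,\,\epsilon}=X+Z_\theta,\qquad\|Z_\theta\|=O(1/p),\qquad\int_0^{2\pi}Z_\theta\,d\theta=0 .
$$
Let $S_\theta$ be the product of the $8p$ operators $\exp(-i\tau B_{\theta+2\pi l/p,\epsilon})$ in a fixed order, followed by the same operators in the reverse order. Set $s=16p\tau\asymp p/R$. The power series of this symmetric product and of $e^{-is(X+Z_\theta)}$ agree up to order two, and both are dominated by the series of $e^{sb}$. So the two operators differ by $O(s^3)$. By Duhamel's formula, $e^{-is(X+Z_\theta)}-e^{-isX}$ is the sum of a term linear in $Z_\theta$ and a term $O(s^2p^{-2})$. If $\theta$ is uniform on $[0,2\pi]$, we get
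$$
\|\mathbb E\,S_\theta-e^{-isX}\|=O(s^3+s^2p^{-2}).
$$

Since $t_*/s$ is an integer, $U_*$ is a product of $J=nt_*/s=O(R/s)$ factors $e^{-isX}$. Replace each of them by the corresponding $S_\theta$, with independent angles, and call $U$ the resulting random unitary operator. By independence and a telescoping sum,
$$
\|\mathbb E\,U-U_*\|\leq CJ(s^3+s^2p^{-2})\leq C\Big(\frac{p^2}R+\frac1p\Big)=O(R^{-1/3}).
$$
Hence $\mathbb E\|U\psi-U_*\psi\|^2=2\re\langle U_*\psi,(U_*-\mathbb E\,U)\psi\rangle=O(R^{-1/3})$, and some realization of $U$ satisfies the same bound. It is a product of $48pJ=3nt_*/\tau=O(R^2)$ elements of $\overline\T_0\cup\overline\T_1$. Approximating each of them strongly by an element of $\T_0\cup\T_1$ gives $g$.
\end{proof}

\subsection{Normal controllability}

We now prepare the return to true durations. Set $u_l=0$ for odd $l$ and $u_l=1$ for even $l$. A \emph{word} of length $K$ is a sequence $(D_1,\dots,D_K)$ with $D_l\in\T_{u_l}$, and its product is $D_K\cdots D_1$. It has \emph{level} $n$ if $D_l\in\T_{u_l}^{(n)}$ for all $l$. The words of given length and level form a torus. The factors of a word of level $n$ preserve the finite-dimensional space
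$$
\Ec_n=\spn\{\phi_1,\dots,\phi_n,\chi_1,\dots,\chi_n\}\subset D(H_0),
$$
because each $D_l-I$ has its range in $\Ec_n$. Given a word and a final state $\psi_1\in\bigcup_n\Ec_n$, define
\begin{equation}\label{eq:v}
h_l=D_K\cdots D_{l+1}\quad(h_K=I),\qquad v_l=-i\,\Pi_Nh_lH_{u_l}h_l^{-1}\psi_1 .
\end{equation}
The vector $v_l$ is the first-order effect of lengthening the $l$-th arc. It does not depend on $D_1,\dots,D_l$.

\begin{lemma}\label{lem:rank}
Let $y\in\Lc_N$ with $\|y\|<1$. There is a unit vector $\psi_1\in\Lc_{N+3}$ with $\Pi_N\psi_1=y$ such that, for every even $K\geq2N$, the vectors $v_1,\dots,v_K$ of some word of length $K$ span $\Lc_N$ over $\R$.
\end{lemma}

\begin{proof}
Call a vector \emph{spread} if it has at least three nonzero coordinates in each of the two eigenbases. This is an open condition. Take
$$
\psi_1=y+\Big(\frac{1-\|y\|^2}3\Big)^{1/2}\big(e^{i\theta}\phi_{N+1}+\phi_{N+2}+\phi_{N+3}\big).
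$$
By Assumption~\ref{ass:generic}(ii), the numbers $\langle\chi_k,\psi_1\rangle$ and $\langle\phi_1,H_1\psi_1\rangle$ are nonconstant affine functions of $e^{i\theta}$. So we can choose $\theta$ such that $\psi_1$ is spread and $v_K=-i\Pi_NH_1\psi_1\neq0$.

We build the word backwards. Suppose $D_{l+1},\dots,D_K$ are chosen so that $\zeta=h_l^{-1}\psi_1$ is spread and $v_l,\dots,v_K$ are independent over $\R$, and suppose that they are fewer than $2N$. Then $l\geq2$. Take a nonzero $z\in\Lc_N$ orthogonal to them for $\re\langle\cdot,\cdot\rangle$, and set $\eta=h_l^{-1}z$ and $H'=H_{u_{l-1}}$. We have
\begin{equation}\label{eq:pairing}
\re\langle z,v_{l-1}\rangle=\im\langle\eta,D_lH'D_l^{-1}\zeta\rangle .
\end{equation}
Write matrices in the eigenbasis of $H_{u_l}$. Since $H'=H_{u_l}\pm W$, all off-diagonal entries of $H'$ are nonzero. Since $\psi_1\notin\Lc_N$, the vectors $\zeta$ and $\eta$ are independent over $\C$. So $\rho=|\zeta\rangle\langle\eta|-|\eta\rangle\langle\zeta|$ has rank two, and its range contains the spread vector $\zeta$. Therefore $\rho$ is not diagonal: $\rho_{kj}\neq0$ for some $j\neq k$.

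Let $D_l$ have entries $e^{i\theta_j},e^{i\theta_k}$ at the places $j,k$, and $1$ elsewhere. Then~\eqref{eq:pairing} is a trigonometric polynomial in which $e^{i(\theta_j-\theta_k)}$ has the coefficient $H'_{jk}\rho_{kj}/(2i)\neq0$. It is thus nonzero for some arbitrarily small angles. For these, $v_{l-1},\dots,v_K$ are independent and $D_l^{-1}\zeta$ is spread. The induction stops when $2N$ independent vectors have been obtained.
\end{proof}

\begin{lemma}\label{lem:five}
Let $\psi_0\in\Lc_n$ be a unit vector. The map $(D_1,\dots,D_5)\mapsto D_5\cdots D_1\psi_0$, from the words of length $5$ and level $n$ to the unit sphere of $\Ec_n$, is a submersion at some point.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:generic}(ii), a generic $D_1$ makes $\langle\chi_k,D_1\psi_0\rangle\neq0$ for all $k\leq n$. For a generic $D_2$, the first $n$ coordinates of $\xi=D_2D_1\psi_0$ are then nonzero in both bases. Let $P=|\phi_1\rangle\langle\phi_1|$, $Q=|\chi_1\rangle\langle\chi_1|$ and $F=\spn\{\phi_1,\chi_1\}$. The space $F$ is a plane on which $P$ and $Q$ do not commute. Take $D_3=e^{i\alpha P}$, $D_4=e^{i\beta Q}$, $D_5=I$, and set
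$$
\xi'=D_3\xi=\xi+(e^{i\alpha}-1)\langle\phi_1,\xi\rangle\phi_1,\qquad\xi''=D_4\xi'=\xi'+(e^{i\beta}-1)\langle\chi_1,\xi'\rangle\chi_1 .
$$
As $\alpha$ varies, each ratio $\langle\chi_k,\xi'\rangle/\langle\chi_k,\xi\rangle$, $k\leq n$, describes a nontrivial circle. Choose $\alpha\notin\pi\mathbf Z$ so that none of them is real. In the same way, choose $\beta$ so that no ratio $\langle\phi_k,\xi''\rangle/\langle\phi_k,\xi'\rangle$, $k\leq n$, is real and the conclusion of Lemma~\ref{lem:four} holds.

Let $\mathcal R$ be the range of the differential at this word. The operators $D_3$ and $D_4$ act as the identity modulo $F$. So, modulo $F$, the derivatives with respect to the $k$-th angles of $D_2,D_4,D_3,D_5$ are respectively
$$
i\langle\chi_k,\xi\rangle\chi_k,\qquad i\langle\chi_k,\xi'\rangle\chi_k,\qquad i\langle\phi_k,\xi'\rangle\phi_k,\qquad i\langle\phi_k,\xi''\rangle\phi_k .
$$
Hence $\mathcal R+F=\Ec_n$. For $k=1$ these derivatives are exactly the vectors $iD_4Z\xi'$, where $Z$ runs over the four operators of Lemma~\ref{lem:four}. As $\xi'$ is not orthogonal to $F$, they span a real subspace of $F$ of dimension three. Thus $\dim_\R\mathcal R\geq\dim_\R\Ec_n-1$.
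\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Let $R$ be large, let $N=\dim\Lc(R)$, and set $\Lc'=\Lc_N\cap\phi_1^\perp$, $k=R^2+L(\sqrt R)$ and $\varepsilon=\sqrt2R^{-1/7}\leq1/10$.

Let $x\in\Lc'$ be a unit vector. Apply Proposition~\ref{prop:cool} to $\psi=(\phi_1+x)/\sqrt2$. The vector $\xi=g^{-1}\psi'$ has $\kappa(\xi)\leq Ck$, and $x'=\sqrt2(I-\Pi_1)\xi$ satisfies $\|x'-x\|\leq\varepsilon$. Lemma~\ref{lem:plane} with $\eta=1/5$ gives $\ell(x')\leq Ck$. By~\eqref{eq:cut}, $x$ is the sum of two vectors of norm at most $(1+\varepsilon)/2$ on which $\ell\leq Ck$, and of the residual $\Pi_N(x-x')\in\Lc'$, whose norm is at most $\varepsilon$. Repeat this on the successive residuals, after rescaling. After $n$ steps,
\begin{equation}\label{eq:pursuit}
x=x_1+\dots+x_{2n}+\rho,\qquad\ell(x_l)\leq Ck,\qquad\sum_l\|x_l\|\leq2,\qquad\rho\in\Lc',\quad\|\rho\|\leq\varepsilon^n .
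\end{equation}
By Assumption~\ref{ass:high}(i), $N\leq(R/\delta)^{1/\delta}$. So we can fix $n$, \emph{independent of $R$}, such that $\varepsilon^n\leq\frac12N^{-1/2}$.

To absorb $\rho$, apply~\eqref{eq:pursuit} also to the unit vector $f=(N-1)^{-1/2}(\phi_2+\dots+\phi_N)$, and write $f=f_1+\dots+f_{2n}+\rho_f$. The vector $f-\rho_f$ belongs to $\Lc'$, and its coordinates of indices $2,\dots,N$ have modulus at least $\frac12N^{-1/2}\geq\|\rho\|$. By~\eqref{eq:solid},
$$
\rho=\tfrac12(D_++D_-)(f_1+\dots+f_{2n}),\qquad D_\pm\in\T_0 .
$$
So $x$ is exactly a sum of $6n$ vectors orthogonal to $\phi_1$, on which $\ell\leq Ck$ and whose norms add up to at most $4$. Lemma~\ref{lem:sum} gives constants $C_1$ and $R_1>1$ such that
$$
L(R)\leq C_1\big(R^2+L(\sqrt R)\big)\qquad\text{for }R\geq R_1 .
$$
We may take $R_1\geq2C_1$. Then $\tilde L(R)=L(R)/R^2$ satisfies $\tilde L(R)\leq C_1+\frac12\tilde L(\sqrt R)$ for $R\geq R_1$, and it is bounded on $[1,R_1]$ by Lemma~\ref{lem:finite}. Hence $\tilde L$ is bounded. For any $N$, two unit vectors of $\Lc_N$ are therefore both reached from $\phi_1$ by elements of $\Gc_{C\omega_N^2}$, and the theorem follows.
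\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} Start from $\psi_0=\phi_1$. The energy $\langle\psi,H_0\psi\rangle$ is constant on the arcs where $u=0$. On an arc where $u=1$ the quantity $\langle\psi,H_1\psi\rangle$ is constant, so the energy changes by at most $2\|W\|$. A control with $K$ arcs has at most $(K+1)/2$ arcs of the second kind. Hence
$$
|\langle\phi_N,\psi(T)\rangle|^2(\lambda_N-\lambda_1)\leq(K+1)\|W\| .
$$
With $K=\Ka(N)$ or $K=\Ke(N)$, the first factor can be made arbitrarily close to $1$. This gives the energy bounds.

The groups $e^{-itH_0}$ and $e^{-itH_1}$ are strongly continuous on $D(H_0)$ with the graph norm. So $\Pi_N\Yc^u_T\psi_0$ is a $C^1$ function of the $K$ durations. If $K<2N$ its image has measure zero in $\Lc_N$, for both values of $u_1$. Thus $\Ke(N)\geq2N$.

\emph{Upper bound in~\eqref{eq:app}.} It follows from Theorem~\ref{thm:relaxed} and~\eqref{eq:kronecker}.

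\emph{Upper bound in~\eqref{eq:ex}.} Given $\psi_0$ and $y$, take $\psi_1$ from Lemma~\ref{lem:rank}. Assumption~\ref{ass:high}(iii) implies $\omega_j-\omega_{j-1}\leq1/\delta$ for $j\geq j_0$, so $\omega_{N+3}\leq C\omega_N$. By Theorem~\ref{thm:relaxed}, $g\psi_0=\psi_1$ for some $g\in\Gc_k$ with $k\leq C\omega_N^2$. Let $K$ be the least even integer not smaller than $\max\{2N,k+6\}$. Choose $n\geq N+3$ such that the factors of $g$ lie in $\T_0^{(n)}\cup\T^{(n)}_1$ and the word of Lemma~\ref{lem:rank} has level $n$. The vectors~\eqref{eq:v} are analytic functions on the torus of words of length $K$ and level $n$. They span $\Lc_N$ at one point of this torus, hence on a dense subset.

Let $w$ be the product of a word at which the map of Lemma~\ref{lem:five} is a submersion. After merging factors and inserting identities, $gw^{-1}$ is the product of a word of length $K$ and level $n$. Perturb this word slightly, so that $v_1,\dots,v_K$ span $\Lc_N$, and call $h$ its new product. Then $h^{-1}\psi_1$ is a unit vector of $\Ec_n$ close to $w\psi_0$. So $h^{-1}\psi_1=w'\psi_0$, where $w'$ is the product of a word of length $5$. The last factor of $w'$ and the first factor of $h$ both lie in $\T_0$, and we merge them. We obtain a word $(D_1,\dots,D_{K+4})$ whose product maps $\psi_0$ to $\psi_1$. Its last $K$ vectors~\eqref{eq:v} are unchanged, so they span $\Lc_N$.

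The $D_l$ are bounded on $D(H_0)$. Hence
$$
E(s)=\Pi_N\,e^{-is_{K+4}H_{u_{K+4}}}D_{K+4}\cdots e^{-is_1H_{u_1}}D_1\psi_0
$$
is $C^1$ on $\R^{K+4}$, with $E(0)=y$ and $\partial_lE(0)=v_l$. Keep $2N$ variables for which the $v_l$ are independent, and set the others to zero. On a small closed ball $\mathcal B\subset\R^{2N}$ centered at $0$, the map $E$ has degree $\pm1$ at $y$ and $y\notin E(\partial\mathcal B)$. Now use~\eqref{eq:kronecker} to replace each $D_l$ by $e^{-it_lH_{u_l}}$, with $t_l$ arbitrarily large. Strong convergence of unitary operators is uniform on compact sets, so the new map is as close to $E$ as we wish, uniformly on $\mathcal B$. It then has the same degree at $y$, and takes the value $y$ at some $s\in\mathcal B$. The control with durations $t_l+s_l$ reaches $y$ in projection, and it has $K+4\leq\max\{2N+4,k+11\}$ arcs.
\end{proof}

\begin{remark}
Every $U\in U(\Lc_N)$ is a product of $N$ operators $e^{i\theta|\xi\rangle\langle\xi|}$, with $\xi$ a unit vector of $\Lc_N$, and each of them lies in $\Gc_{2\kappa(\xi)+1}$. So, under the assumptions of Theorem~\ref{thm:main}, every quantum gate on $\Lc_N$ can be realized to arbitrary accuracy with $O(N\omega_N^2)$ arcs.
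\end{remark}

\section{Control of the Schr\"odinger equation with a polarizability term}\label{sec:pde}

We now consider~\eqref{eq:pde} and choose real eigenfunctions. By Weyl's law, $\omega_N^2\asymp N^{2/d}$. So Theorem~\ref{thm:pde} follows from Theorem~\ref{thm:main} and from Propositions~\ref{prop:geo} and~\ref{prop:gen} below.

\subsection{A geometric condition}

Consider the condition
\begin{itemize}
\item[(G)] $W$ is constant on no nontrivial geodesic segment of the interior of $M$, and on no nontrivial geodesic segment of $\partial M$.
\end{itemize}
We use the basic properties of semiclassical measures~\cite[Chapter~5]{Zwo12}; see~\cite{GL93} for domains with boundary. Let $(f_h)$ be bounded in $L^2$, with $h\to0$ and
\begin{equation}\label{eq:quasi}
\|(-h^2\Delta-1)f_h\|=o(h).
\end{equation}
Along a subsequence, $\langle f_h,\Op_h(a)f_h\rangle\to\int a\,d\nu$ for all smooth symbols $a$ with compact support over the interior of $M$. The measure $\nu$ is nonnegative and carried by $\{|\xi|=1\}$. It satisfies $\int\mathcal Xa\,d\nu=0$, where $\mathcal X$ is the geodesic vector field.

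\begin{proposition}\label{prop:geo}
If (G) holds, then~\eqref{eq:pde} satisfies Assumption~\ref{ass:high}.
\end{proposition}

\begin{proof}
Item (i) follows from Weyl's law for $\delta$ small.

For (ii), the operator $Q=[\Omega^2,W]=-2\nabla W\cdot\nabla-\Delta W$ is skew-symmetric, and $Q\Omega^{-1}$ is bounded. By duality and interpolation, $Q_0=\Omega^{-1/2}Q\Omega^{-1/2}$ is bounded. Moreover
$$
(\omega_k-\omega_j)W_{kj}=\frac{\sqrt{\omega_k\omega_j}}{\omega_k+\omega_j}(Q_0)_{kj}=\int_\R\big(\Omega^{is}Q_0\Omega^{-is}\big)_{kj}\,\frac{ds}{2\cosh\pi s}.
$$
So $[\Omega,W]$ is bounded. We prove (iii) by contradiction, in three steps.

\emph{Step 1: $W\phi_j$ is close to a quasimode.} The measures $\sigma_j=\sum_k|W_{kj}|^2\delta_{\omega_k-\omega_j}$ on $\R$ have bounded mass and, by (ii), bounded second moment. An integration by parts gives the sum rule
$$
\int(2\omega_js+s^2)\,d\sigma_j(s)=\langle W\phi_j,Q\phi_j\rangle=\|\phi_j\nabla W\|^2 ,
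$$
so $\int s\,d\sigma_j\to0$. If (iii) fails for every $\delta$ and $j_0$, there is a sequence $j=j(n)\to\infty$ with $\sigma_j([-n,-1/n])<1/n$. Splitting the negative axis at $-n$ and $-1/n$ and using the Cauchy--Schwarz inequality, we get $\int_{s<0}|s|\,d\sigma_j=O(n^{-1/2})$. Hence $\int|s|\,d\sigma_j\to0$. So there are $\varepsilon_j\to0$ such that the spectral projection $w_j$ of $W\phi_j$ on $\{|\Omega-\omega_j|\leq\varepsilon_j\}$ satisfies $\|w_j-W\phi_j\|\to0$.

Let $h=1/\omega_j$ and fix $c>\|W\|$. The two families
$$
f_h=\phi_j\qquad\text{and}\qquad f_h=w_j+c\phi_j=(W+c)\phi_j+o(1)
$$
are smooth, vanish on $\partial M$ and satisfy~\eqref{eq:quasi}. In both cases $h\nabla f_h$ is bounded in $L^2$. Set $\Theta=(W+c)^2$.

\emph{Step 2: there is no mass in the interior.} If $\nu$ is a semiclassical measure of the first family, the second one has the measure $\Theta\nu$. So $\int\mathcal X(\Theta a)\,d\nu=0=\int\Theta\,\mathcal Xa\,d\nu$ for all $a$, and $\mathcal X\Theta=0$ on the support of $\nu$. This support is invariant under the local geodesic flow, so (G) forces $\nu=0$. Thus $f_h\to0$ in $L^2$ on compact subsets of the interior, for both families. The same holds for $h\nabla f_h$, by Caccioppoli's inequality. If $\partial M=\emptyset$, this contradicts $\|\phi_j\|=1$.

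\emph{Step 3: there is no mass on the boundary.} In a collar of $\partial M$ the metric is $dr^2+g_r$. Multiply $f_h$ by $(\det g_r/\det g_0)^{1/4}$ and by a cutoff in $r$ equal to $1$ near $0$. By Step 2 we get functions $f$ in $L^2(\R_+\times\partial M)$, vanishing at $r=0$, such that
$$
\|\mathcal Pf\|=o(h),\qquad\mathcal P=-h^2\partial_r^2+h^2A(r)-1,\qquad\|\sqrt r\,f\|+\|\sqrt r\,h\nabla f\|\to0 .
$$
Here $A(r)$ is a smooth family of self-adjoint differential operators on $\partial M$ with principal symbol $|\xi|^2_{g_r}$. Integrating by parts,
$$
o(1)=\re\langle\mathcal Pf,2r\partial_rf+f\rangle=2\|h\partial_rf\|^2-\langle f,rh^2A'(r)f\rangle .
$$
The last term tends to $0$, so $h\partial_rf\to0$. If $d=1$, then $\langle\mathcal Pf,f\rangle\to0$ gives $f\to0$, a contradiction.

Let $d\geq2$, and let $a\in C_c^\infty(T^*\partial M)$ be quantized in the tangential variables. Along a subsequence, $\langle f,\Op_h(a)f\rangle$ tends to $\int a\,d\nu'$ for the first family and to $\int a\Theta\,d\nu'$ for the second. Since $h\nabla f$ is bounded, $\nu'$ is a probability measure. From $\langle\mathcal Pf,\Op_h(a)f\rangle\to0$ and $h\partial_rf\to0$ we see that $\nu'$ is carried by $\{|\xi|_{g_0}=1\}$. The operator $\Op_h(a)$ commutes with $\partial_r$ and preserves the Dirichlet condition. Therefore
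$$
o(1)=\frac ih\langle f,[\mathcal P,\Op_h(a)]f\rangle=\langle f,\Op_h(\{|\xi|_{g_0}^2,a\})f\rangle+O\big(h+\|\sqrt r\,f\|^2\big).
$$
So $\nu'$ and $\Theta\nu'$ are invariant under the geodesic flow of $\partial M$. As in Step 2, (G) forces $\nu'=0$, a contradiction.
\end{proof}

\subsection{Generic potentials}

The arguments of this subsection are classical in spirit. Generic rational independence is proved in~\cite{MS10} for bounded potentials on Euclidean domains, and the codimension of multiple eigenvalues is studied in~\cite{Tey99}. We include a proof for smooth potentials on $M$. It relies on unique continuation: an eigenfunction of $-\Delta+V$, with $V$ bounded, is nonzero on a dense open set.

\begin{proposition}\label{prop:gen}
Condition (G) and Assumption~\ref{ass:generic} hold for $(V,W)$ in a residual subset of $C^\infty(M,\R)^2$.
\end{proposition}

\begin{proof}
\emph{Condition (G).} It suffices that $J_W=(\mathcal XW,\mathcal X^2W,\dots,\mathcal X^{2d}W)$ vanish nowhere on the unit cosphere bundle of $M$, and likewise for $\partial M$. This is an open condition. Embed $M$ in a Euclidean space and add to $W$ a polynomial $\pi$ of degree at most $2d$. At each point of the cosphere bundle, $\pi\mapsto J_\pi$ maps onto $\R^{2d}$, as one sees by taking powers of an affine function. The bundles have dimension less than $2d$. By Sard's theorem, $J_{W+\pi}$ vanishes nowhere for almost every $\pi$.

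For the rest of the proof we use $V$ and $V+W$ as independent variables.

\emph{Assumption~\ref{ass:generic}(i).} For $q\in\mathbf Q^n\setminus\{0\}$, the function $F_q(V)=\sum_{j\leq n}q_j\lambda_j(V)$ is continuous on the Banach space $C(M,\R)$. It suffices to show that it cannot vanish on a nonempty open subset of $C^\infty(M,\R)$. We need two facts.

First, $F_q$ is not identically zero on $C(M,\R)$. Let $O$ be the union of $n$ smooth open balls in the interior of $M$, with disjoint closures. As $t\to+\infty$, $\lambda_j(V+t\operatorname{dist}(\cdot,O))$ tends to the $j$-th Dirichlet eigenvalue of $-\Delta+V$ on $O$, by monotone convergence of forms. Taking $V$ constant on each ball, we can prescribe the $n$ ground energies freely. If they are close enough to each other, they are the first $n$ eigenvalues on $O$. So the limits of $(\lambda_1,\dots,\lambda_n)$ fill an open subset of $\R^n$.

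Second, let $Z\subset C(M,\R)$ be the set of potentials that have a multiple eigenvalue. Then $Z+\R f$ is meagre for every $f\in C(M,\R)$. To see this, split $Z$ according to the first index and the exact multiplicity of a multiple eigenvalue. Near a point of one such piece, the operator restricted to the corresponding cluster is represented by a real symmetric matrix $(a_{kl}(V))$, smooth in $V$. At that point the derivative of $a_{kl}$ is $\dot V\mapsto\int\dot Ve_ke_l$, where $(e_k)$ is a real orthonormal basis of the eigenspace. The piece is locally contained in $\Sigma=\{a_{11}=a_{22},\ a_{12}=0\}$. A nontrivial real combination of $e_1^2-e_2^2$ and $e_1e_2$ is a product of two eigenfunctions, hence is not zero. So $\Sigma$ is a submanifold of codimension two, and by separability $Z$ is covered by countably many of them. The map $(V,t)\mapsto V+tf$ on $\Sigma\times\R$ is Fredholm of index $-1$. Its image is meagre by the Sard--Smale theorem~\cite{Sma65}.

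Suppose now that $F_q$ vanishes on a nonempty open subset of $C^\infty(M,\R)$. Simple spectrum is generic~\cite{Alb75,Uhl76}, so this set contains the center $V_0$ of a ball $\mathcal B$ of $C(M,\R)$ on which $\lambda_1<\dots<\lambda_{n+1}$. Simple eigenvalues are analytic along lines. Hence $F_q$ vanishes at the smooth points of $\mathcal B$, and so on all of $\mathcal B$. Given $f\in C(M,\R)$, take $V\in\mathcal B$ outside $Z+\R f$. The function $t\mapsto F_q(V+tf)$ is analytic on $\R$ and zero near $0$, so $F_q(V+f)=0$. Letting $V\to V_0$ gives $F_q(V_0+f)=0$ for every $f$, which contradicts the first fact.

\emph{Assumption~\ref{ass:generic}(ii).} Fix $j,k$ and work in the open dense set where the eigenvalues involved are simple. There each condition is open, and we check that it is dense. Adding $t\phi_j\phi_k$ to the potential of $H_1$ changes $\langle\phi_j,W\phi_k\rangle$ by $t\int\phi_j^2\phi_k^2$, which is nonzero for $t\neq0$. The condition on $\langle\chi_j,W\chi_k\rangle$ is symmetric. Finally suppose $\langle\phi_j,\chi_k\rangle=0$. Let $z\perp\chi_k$ solve $(H_1-\mu_k)z=\phi_j$; it is smooth, real and nonzero. If we add $tz\chi_k$ to the potential of $H_1$, the derivative of $\langle\phi_j,\chi_k\rangle$ at $t=0$ is $-\int z^2\chi_k^2\neq0$.
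\end{proof}

\section{Conclusions and perspectives}

For generic smooth potentials on a compact manifold, we have found the order of the number of arcs needed to control $N$ modes, both approximately and exactly in projection. In dimension at least three and for large $N$, the second number is known up to four units. We do not know whether it is then exactly $2N$. The four additional arcs come from Lemma~\ref{lem:five}.

The theorems give no bound on the control time, and controls with so few arcs must in general be very long. Indeed, starting from $\phi_1$, the speed $\|H(u)\psi\|$ is $O(K)$ along a control with $K$ arcs. So the states reached in time at most $T\geq1$ are covered by $(CK^2T)^K$ balls of radius $1/8$. The unit sphere of $\Lc_N$ contains exponentially many points at mutual distance at least $1$. Approximating all of them within $1/4$ with $K\asymp N^{2/d}$ arcs, $d\geq3$, thus requires $\log T$ to be at least of order $N^{1-2/d}$. The optimal trade-off between time and number of switches is open.

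Rational independence is used in an essential way, and it is much stronger than the non-resonance conditions that suffice for controllability~\cite{BCS14,BCC24}. It would be interesting to know whether $\Ka(N)$ remains finite for resonant systems, such as the planar rotor or the square well without a background potential.

\end{document}
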